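\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\setlist[enumerate]{label=\textbf{\roman*.}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ipq}{\mathbf{I}_{p,q}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Xex}{\mathbf{X}_{\mathbf{A}}^{\mathrm{ex}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

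\title{Spectral embedding of weighted graphs beyond the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral embedding is often computed in more dimensions than the rank of the underlying model. We determine what the extraneous coordinates contain. Under any weighted stochastic block model with positive edge variances and light tails, and a wider class of low-rank models, they are asymptotically independent isotropic Gaussians, with community-specific variances given by a variational problem. This proves a conjecture of Yang, Priebe, Park and Marchette. These coordinates can be informative. Communities with identical mean edge weights, whose size-adjusted Chernoff information is zero, are recovered exactly by Gaussian classification once the number of extraneous dimensions passes a sharp threshold $J^{-1}\log n$, with $J$ explicit. Finally, degree-corrected models undergo a phase transition beyond which the Gaussian description fails. There, a single extraneous dimension can make the embedding diverge in two-to-infinity norm, even for dense unweighted graphs, contrary to a recent conjecture.
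\end{abstract}

\section{Introduction}

The statistical theory of spectral embedding mostly assumes that the embedding dimension equals the rank $d$ of the expected adjacency matrix. For weighted graphs, \citet{GJBPR} prove uniform consistency and a central limit theorem under this assumption, and use them to compare representations of the edge weights. In practice $d$ is unknown, and the usual advice is to overestimate it \citep{survey}. The embedding then has $D\ge1$ extraneous coordinates. They come from eigenvectors at the edge of the noise spectrum, which have no population counterpart and to which the usual perturbation arguments do not apply.

Three questions about these coordinates arise from that work.
\begin{itemize}
\item Distribution. On the evidence of simulations, \citet{YPPM} conjectured that under a stochastic block model they are centred isotropic Gaussians with a community-specific variance. They built a model selection procedure on this conjecture, and \citet{SPH} use a related model. \citet{GJBPR} appeal to a weighted version to argue that extraneous dimensions leave size-adjusted Chernoff information unchanged.
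\item Information. \citet{GJBPR} also give an example of two communities that differ only in the variances of their edge weights. At the true rank, the two clusters overlap however large the graph is. Can further dimensions separate them?
\item Harm. \citet{Fishkind} showed that clustering a stochastic block model remains consistent when $d$ is overestimated. \citet{TL} proved uniform consistency, at rate $n^{-1/4}$ up to logarithms, when all edges have the same variance. They conjectured that the extraneous eigenvectors are delocalized whenever the variances are bounded above and below, and hence that uniform consistency extends to binary random dot product graphs.
\end{itemize}
This article answers all three.

The closest results in random matrix theory concern matrices whose rows all have the same total variance. For these, edge eigenvectors have asymptotically Gaussian entries \citep{KY,TV,BY}. There are recent quantitative and extreme value refinements \citep{BL,BBS}, and an extension to Erd\H{o}s--R\'enyi graphs \citep{HHW}. In these results every entry has the same limiting variance, so the effects studied here are absent. For inhomogeneous matrices, \citet{Benigni} proves Gaussianity of bulk eigenvectors of deformed Wigner matrices, and \citet{ER} prove quantum unique ergodicity in the bulk for general variance profiles. At the edge, \citet{AEKS} prove a local law, delocalization and universality of the eigenvalues.

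That local law is our main input. The rest of the argument works by deleting nodes. Deleting two nodes shows how the extraneous eigenvectors spread their mass, and deleting a small power of $n$ nodes shows that their eigenvalues are separated. Each row of the embedding is then close to a linear function of that node's edges, with coefficients independent of those edges. The resulting approximation controls events of probability $1/n$ while $D$ grows, as an exact recovery threshold requires.

Section~\ref{Sec:Sum} summarizes the results and Section~\ref{Sec:App} works through two examples. Section~\ref{Sec:Model} defines the model and states the limit theorems, Section~\ref{Sec:Dim} treats community recovery, and Section~\ref{Sec:Conc} discusses what remains open. The Appendix contains the proofs.

\section{Executive summary}\label{Sec:Sum}

Consider a weighted stochastic block model with community probabilities $\pi_k$, block means $\m B_{k\ell}$ and block variances $\m C_{k\ell}>0$. Define
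\begin{equation}\label{Eq:SBMvar}
\tau=\max\Big\{2\sum_k\pi_k\Big(s_k\sum_\ell \m C_{k\ell}\pi_\ell s_\ell\Big)^{1/2}:\ s_k\ge0,\ \sum_k\pi_ks_k=1\Big\},
\end{equation}
and let $(s_1,\dots,s_K)$ be the maximizer, which is unique.
\begin{itemize}
\item The extraneous coordinates of a node in community $k$ are approximately distributed as $\mathcal N(\m0,\tau s_kn^{-1/2}\m I_D)$, independently of its first $d$ coordinates. A mixture model fitted to the embedding should allow these variances to differ between components.
\item Two communities with the same means but $s_k\ne s_\ell$ form concentric shells. Each extraneous dimension adds a fixed amount of Chernoff information between them, and logarithmically many dimensions separate them completely.
\item If node variances vary continuously, with a thin upper tail, the first extraneous eigenvector can concentrate on a few nodes and send them far from the rest of the embedding. Bounded weights and comparable degrees do not prevent this.
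\end{itemize}

\section{Applications}\label{Sec:App}

\subsection{Gaussian weights with equal means}

The example of \citet{GJBPR} has two equally likely communities and Gaussian weights of mean one. The variance is $2$ within the first community and $1$ elsewhere. Thus $d=1$, and both communities have the same latent position.

In \eqref{Eq:SBMvar}, $s_2=2-s_1$ and $s_1$ is the root in $(0,2)$ of $2s^3+s^2-4s-4$. This gives
\[
s_1\approx1.575,\qquad s_2\approx0.425,\qquad \tau\approx2.330 .
\]
The Chernoff information between $\mathcal N(0,s_1)$ and $\mathcal N(0,s_2)$ is $J\approx0.105$. By Theorem~\ref{Thm:Rec}, thresholding the norm of the extraneous coordinates recovers both communities exactly, as $n\to\infty$, if $D/\log n$ tends to a limit above $1/J\approx9.5$. It makes polynomially many errors if the limit is below $1/J$. An analyst who knew to look for a difference in variance would do better by squaring the weights. The theorem shows that the embedding of the untransformed graph already contains the partition.

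\subsection{Count networks with heterogeneous degrees}\label{Sec:Count}

Let $\m A_{ij}\sim\mathrm{Poisson}(w_iw_j)$, where the $w_i$ are independent copies of a continuous random variable $w$ with support $[w_0,1]$, $w_0>0$. Write $\varrho=w/(1-w)$.

If $\E(\varrho^2-\varrho)>0$, as for uniform $w$, then the extraneous coordinates are asymptotically Gaussian. Their variance is proportional to $w_i/(t-w_i)^2$ for a constant $t>1$, and they are uniformly of size at most $n^{-1/4+o(1)}$.

If $\E(\varrho^2-\varrho)<0$ and $\Prob(w\ge1-u)\asymp u^\beta$ with $\beta>6$, then the largest entry in the first extraneous dimension is of order $n^{1/4}$. For example, the density proportional to $(1-w)^7$ on $[0.1,1]$ has $\beta=8$, $\E\varrho\approx0.270$ and $\E\varrho^2\approx0.106$. With this density the same divergence occurs for the unweighted graph $\m A_{ij}\sim\mathrm{Bernoulli}(\rho w_iw_j)$, for every sufficiently small fixed $\rho>0$. Appendix~\ref{App:Ex} verifies these claims.

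\section{Weighted generalized random dot product graph}\label{Sec:Model}

We use the model of \citet{GJBPR}. Its parameters do not depend on $n$.

\begin{defn}[Weighted generalized random dot product graph]
Let $Z_1,\dots,Z_n$ be independent draws from a distribution $F$ on a space $\Z$. Given these, $\m A$ is symmetric with zero diagonal and independent entries above the diagonal. The law of $\m A_{ij}$ is a symmetric function of $(Z_i,Z_j)$, with mean $\phi(Z_i)^\top\Ipq\phi(Z_j)$ and variance $v(Z_i,Z_j)$. Here $\phi:\Z\to\R^d$, and $\Ipq$ is diagonal with $p$ entries $1$ and $q=d-p$ entries $-1$.
\end{defn}

Let $\m X$ have rows $\m X_i=\phi(Z_i)$, and put $\m P=\m X\Ipq\m X^\top$. The weighted stochastic block model is the case $\Z=\{1,\dots,K\}$, with $\pi_k=F(\{k\})>0$, mean matrix $\m B$ of rank $d$, and $v(k,\ell)=\m C_{k\ell}$.

\begin{assume}\label{Ass}
The following hold throughout.
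\begin{enumerate}
\item The map $\phi$ is bounded and $\m\Delta=\E(\m X_1\m X_1^\top)$ is invertible.
\item There are $c,C>0$ such that $\Prob(|\m A_{ij}|>t\mid Z_i,Z_j)\le C\exp(-t^c)$ for all $t>0$.
\item The variances satisfy $v\ge v_{\min}>0$.
\end{enumerate}
\end{assume}

\begin{defn}[Extended spectral embedding]
Order the eigenvalues of $\m A$ by decreasing absolute value. Multiply each unit eigenvector by the square root of the absolute value of its eigenvalue, and by an independent uniform sign. The first $d$ of these columns, with those of positive eigenvalues placed first, form $\m X_\m A$. The next $D$ form the \emph{extraneous embedding} $\Xex\in\R^{n\times D}$.
\end{defn}

Write $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row. By Theorems 1 and 2 of \citet{GJBPR} and the proof of the latter, there are indefinite orthogonal matrices $\m Q_n$ such that $\|\m X_\m A\m Q_n-\m X\|_{2\to\infty}\to0$ in probability and
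\begin{equation}\label{Eq:Lin}
\m T_i:=n^{1/2}(\m X_\m A\m Q_n-\m X)_i=\Ipq\m\Delta^{-1}n^{-1/2}\sum_{j\ne i}(\m A_{ij}-\m P_{ij})\m X_j+o_\Prob(1).
\end{equation}
The limiting covariance of $\m T_i$ is $\m\Sigma(Z_i)$, where $\m\Sigma(z)=\Ipq\m\Delta^{-1}\E\{v(z,Z_1)\m X_1\m X_1^\top\}\m\Delta^{-1}\Ipq$.

\subsection{The variance equation}

Define the operator $(\V f)(z)=\int v(z,z')f(z')\ud F(z')$.

\begin{defn}[Regular model]
The model is \emph{regular} if there are a number $\tau$ and positive functions $x,s$ on $\Z$, bounded away from zero and infinity, such that
\begin{equation}\label{Eq:Var}
1/x+\V x=\tau,\qquad s=x^2\,\V s,\qquad \int s\ud F=1 .
\end{equation}
\end{defn}

\begin{lem}\label{Lem:Reg}
\begin{enumerate}
\item In a regular model, $s$ is the unique maximizer of $2\int(f\,\V f)^{1/2}\ud F$ over probability densities $f$ with respect to $F$, and $\tau$ is the maximum. The function $s$ is constant if and only if the average variance $\V1$ is constant. (Functions are identified up to null sets.)
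\item Every weighted stochastic block model is regular. So is every model in which $\Z$ is a compact metric space, $v$ is Lipschitz, and $\int\mathrm{dist}(z,z')^{-2}\ud F(z')=\infty$ for every $z$.
\end{enumerate}
\end{lem}

Part ii includes degree-corrected block models whose node weights have densities bounded below on compact intervals. The variational expression for $\tau$ is a form of the formula of \citet{Lehner}; see \citet{BBvH}. The integral criterion adapts an argument of \citet{AEK}.

\subsection{Asymptotics}

In a regular model, rescale the rows of the extraneous embedding as
\[
\m Y_i=\tau^{-1/2}n^{1/4}(\Xex)_i\in\R^D .
\]

\begin{thm}[Central limit theorem]\label{Thm:CLT}
Suppose the model is regular, and fix $D$ and $r$. The conditional law of $(\m T_i,\m Y_i)_{i\le r}$ given $Z_1,\dots,Z_n$ converges weakly, in probability, to
\[
\bigotimes_{i=1}^r\mathcal N\left(\m0,\begin{bmatrix}\m\Sigma(Z_i)&\m0\\ \m0&s(Z_i)\m I_D\end{bmatrix}\right).
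\]
\end{thm}

\begin{cor}[Weighted stochastic block model]\label{Cor}
Under a weighted stochastic block model with $D$ fixed, the empirical distribution of $\{(\m T_i,\m Y_i):Z_i=k\}$ converges weakly in probability to $\mathcal N\{\m0,\m\Sigma(k)\}\otimes\mathcal N(\m0,s_k\m I_D)$, with $s_k$ given by \eqref{Eq:SBMvar}. This holds for any choice of eigenvector signs.
\end{cor}

Bernoulli weights with $0<\m B_{k\ell}<1$ give the conjecture of \citet{YPPM}, together with the scale and the values of the variances.

\begin{thm}[Two-to-infinity norm]\label{Thm:2Inf}
Fix $D$. In a regular model, $\|\Xex\|_{2\to\infty}=O_\Prob(n^{-1/4+\epsilon})$ for every $\epsilon>0$. Under a weighted stochastic block model,
\[
\|\Xex\|_{2\to\infty}=\{1+o_\Prob(1)\}\,n^{-1/4}\big(2\tau\max_ks_k\,\log n\big)^{1/2}.
\]
\end{thm}

\subsection{Condensation}

In a regular model the operator $f\mapsto x\V(xf)$ on $L^2(F)$ has the positive eigenfunction $s/x$ with eigenvalue one, so its norm is one. Regularity can fail because $x$ becomes unbounded while this norm is still below one.

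\begin{defn}[Condensed model]
Suppose that $\Z=[w_0,1]$, $q=0$, $v$ is Lipschitz, and $F([1-u,1])\asymp u^\beta$ as $u\downarrow0$ for some $\beta>6$. The model is \emph{condensed} if there are a number $\tau$ and a function $x(w)\asymp(1-w)^{-1}$ on $[w_0,1)$ such that $1/x+\V x=\tau$, and $f\mapsto x\V(xf)$ has norm less than one on $L^2(F)$.
\end{defn}

\begin{thm}[Condensation]\label{Thm:Cond}
In a condensed model, let $\m u$ be the first extraneous unit eigenvector. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\epsilon$,
\[
\|\m u\|_\infty\ge c\qquad\text{and}\qquad\|\Xex\|_{2\to\infty}\ge cn^{1/4}\quad\text{for every }D\ge1 .
\]
\end{thm}

The rows of $\m X$ are bounded, so no orthogonal alignment makes the extended embedding uniformly consistent. The Bernoulli example of Section~\ref{Sec:Count} is a dense rank-one random dot product graph whose edge probabilities are bounded away from zero and one. Both the delocalization and the consistency conjectured by \citet[Section 3.1]{TL} fail for it. The mechanism is analogous to the localization transition found by \citet{LS} for Wigner matrices with a random diagonal potential.

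\section{Embedding dimension and community recovery}\label{Sec:Dim}

\subsection{Chernoff information of the extraneous dimensions}

Following \citet{TP}, embeddings are often compared through the Chernoff information between their limiting Gaussian components. By Corollary~\ref{Cor}, each extraneous dimension adds
\[
J_{k\ell}(t)=\frac12\log\frac{(1-t)s_k+ts_\ell}{s_k^{1-t}s_\ell^{t}}
\]
to the Chernoff divergence of order $t$ between communities $k$ and $\ell$. Size adjustment divides by $n$, so for fixed $D$ it removes this term, as \citet{GJBPR} anticipated. However, exact recovery only needs information of order $\log n$, which the extraneous dimensions can supply.

\subsection{Exact recovery}

Say that two communities are in the same \emph{mean class} if their rows of $\m B$ are equal. Define
\[
J=\min_{k\ne\ell\text{ in the same mean class}}\ \sup_{t\in(0,1)}J_{k\ell}(t).
\]
Assume that there is such a pair and that $J>0$. For two communities, Lemma~\ref{Lem:Reg} shows that $J>0$ exactly when the average variances $\sum_\ell\m C_{k\ell}\pi_\ell$ differ.

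The \emph{Gaussian rule} first assigns node $i$ to the mean class whose latent position is nearest to $(\m X_\m A\m Q_n)_i$. Within that class, it chooses the community $k$ maximizing $\pi_ks_k^{-D/2}\exp\{-\|\m Y_i\|^2/(2s_k)\}$. Let $e_D$ be the Bayes error for guessing $k\sim\pi$ from its mean class and one draw of $\mathcal N(\m0,s_k\m I_D)$. By Chernoff's theorem, $e_D=\exp\{-DJ+o(D)\}$ as $D\to\infty$.

\begin{thm}[Exact recovery threshold]\label{Thm:Rec}
Let $c_0=1/2000$ and $1\le D=D_n\le n^{c_0}$. Let $M$ be the number of nodes misclassified by the Gaussian rule.
\begin{enumerate}
\item If $ne_D\to\infty$, then $M/(ne_D)\to1$ in probability. If $ne_D\to\lambda\in[0,\infty)$, then $M$ converges in distribution to $\mathrm{Poisson}(\lambda)$.
\item Fix $\epsilon\in(0,1)$. With probability tending to one, $M=0$ if $D\ge(1+\epsilon)J^{-1}\log n$, and $M\ge n^{\epsilon-o(1)}$ if $D\le(1-\epsilon)J^{-1}\log n$.
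\item Perturb each $\m Y_i$ by independent $\mathcal N(\m0,n^{-8c_0}\m I_D)$ noise. If $ne_D\to\infty$, then any deterministic sequence of rules that labels each node from its true mean class and its perturbed $\m Y_i$ makes at least $\{1-o_\Prob(1)\}ne_D$ errors.
\end{enumerate}
\end{thm}

The vanishing noise in part iii represents finite precision. It excludes rules that exploit the exact algebraic values of the coordinates when the weights are discrete. We have not optimized $c_0$.

\section{Conclusion}\label{Sec:Conc}

The first $d$ dimensions of a spectral embedding are centred according to the means of the edge weights. The following dimensions are governed by the variances, through \eqref{Eq:Var}. When this equation has a bounded solution they are Gaussian, and they can reveal communities that the means do not distinguish. When it does not, they can destroy uniform consistency.

Our results concern dense graphs. Theorem~\ref{Thm:Rec} treats the model parameters and the alignment as known, and its lower bound covers rules applied row by row, rather than all functions of the embedding. Theorem~\ref{Thm:Cond} does not cover every non-regular model. In particular, the critical case and tails with $\beta\le6$ in the condensed range remain open.

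\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs of the central limit theorem and the Gaussian approximation}

An event holds with \emph{overwhelming probability} if its complement has probability $O(n^{-C})$ for every $C$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Products and quotients of vectors are entrywise, and $\av f=n^{-1}\sum_if_i$. We use four published results.

\begin{fact}[Edge local law; \citealp{AEKS}, Theorem 2.6 and Corollaries 2.7, 2.9]\label{F:LL}
Let $\m H^\circ$ be symmetric with independent entries on and above the diagonal, bounded mean $\diag(a)$ and variances $\m S_{ij}\asymp1/n$. Suppose each moment of $n^{1/2}(\m H^\circ_{ij}-\E\m H^\circ_{ij})$ is uniformly bounded. For $\Im\zeta>0$, let $y(\zeta)$ be the solution with $\Im y<0$ of
\begin{equation}\label{Eq:Dyson}
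1/y=\zeta-a-\m Sy .
\end{equation}
Then $y_i(\zeta)=\int(\zeta-\lambda)^{-1}\nu_i(\mathrm d\lambda)$ for probability measures $\nu_i$ whose average has a density $\nu$. Let $\tau^\circ$ be the upper end of its support. Suppose that $y$ is uniformly bounded near $\tau^\circ$ and that $\lim_{u\downarrow0}\nu(\tau^\circ-u)/\sqrt u\asymp1$. Fix $\epsilon>0$, deterministic unit vectors $\m q,\m q'$, and $\zeta$ near $\tau^\circ$ with $\Im\zeta\ge n^{-1+\epsilon}$. With overwhelming probability,
\[
\big|\m q^\top\{(\zeta-\m H^\circ)^{-1}-\diag y(\zeta)\}\m q'\big|\le n^\epsilon\Big\{\Big(\frac{|\Im\av{y}|}{n\Im\zeta}\Big)^{1/2}+\frac1{n\Im\zeta}\Big\},
\]
no eigenvalue exceeds $\tau^\circ+n^{-2/3+\epsilon}$, and the eigenvalues near $\tau^\circ$ are within $n^{-2/3+\epsilon}$ of the corresponding quantiles of $\nu$.
\end{fact}

\begin{fact}[\citealp{Lehner}; \citealp{BvH}; \citealp{BCSvH}, Corollary 2.3 and Theorem 2.4]\label{F:Lehner}
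For a symmetric random matrix $\m N$ with independent entries on and above the diagonal, put
\[
\ell(\m N)=\inf_{\m M\succ0}\lambda_{\max}\big[\E\m N+\m M^{-1}+\E\{(\m N-\E\m N)\m M(\m N-\E\m N)\}\big].
\]
For $\m H^\circ$ as in Fact~\ref{F:LL}, without the hypotheses on $y$ and $\nu$, we have $\tau^\circ=\ell(\m H^\circ)$. If each moment of $n^{1/2}(\m N_{ij}-\E\m N_{ij})$ is uniformly bounded then, whatever the mean, $|\lambda_{\max}(\m N)-\ell(\m N)|\le n^{-1/6+\epsilon}$ with overwhelming probability. (The cited bounds are applied after truncating the centred entries at $n^{-1/2+\epsilon}$.)
\end{fact}

\begin{fact}[\citealp{Zaitsev}, with Strassen's theorem]\label{F:Z}
Take a sum of independent centred vectors in $\R^k$, each of norm at most $b$, and $t>0$. The sum can be coupled to a Gaussian vector with the same mean and covariance so that their distance exceeds $t$ with probability at most $Ck^{5/2}\exp\{-t/(Ck^{5/2}b)\}$.
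\end{fact}

By truncation, if there are at most $n$ summands, $k\le n$, and each moment of their norms divided by $b$ is uniformly bounded, then the distance is at most $k^{5/2}bn^\epsilon$ with overwhelming probability.

\begin{fact}[\citealp{Minami}; \citealp{CGK}]\label{F:M}
Add independent variables with densities bounded by $h$ to the diagonal of a fixed symmetric $m\times m$ matrix. The result has two or more eigenvalues in a given interval of length $t$ with probability at most $C(mht)^2$.
\end{fact}

We also use the following observation. Let $\m F$ be symmetric with entries $\asymp1/n$, let $f$ have entries $\asymp1$, and suppose $\m Ff=f+o(1)$ entrywise. If $\m\Pi$ projects onto $f^\perp$, then
\begin{equation}\label{Eq:PF}
\|\m\Pi\m F\m\Pi\|\le1-c .
\end{equation}
Indeed, for small $c'>0$ the matrix $\m F-c'ff^\top/n$ has nonnegative entries and maps $f$ to at most $(1-c)f$, so its norm is at most $1-c$.

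In this appendix and the next, the model is regular and all probabilities are conditional on the latent variables. Fix $\delta\in(0,10^{-3}]$ and set
\[
N=n^\delta,\quad \eta=(N/n)^{2/3},\quad L=\eta^{-1/4},\quad\theta=n^{-1/7},\quad\omega=n^{-1/2}\log n,\quad g=N^8/n .
\]
Assume $D\le N^{1/2}$. Note that $\eta L=(N/n)^{1/2}$, that $\eta L^2=\eta^{1/2}\le\omega^{1/2}\le\theta$ for large $n$, and that $\theta N^{60}\to0$. Write $x_i=x(Z_i)$, $s_i=s(Z_i)$ and $\m S_{ij}=v(Z_i,Z_j)/n$, including $i=j$. By Hoeffding's inequality, almost surely for large $n$, $\m X^\top\m X/n=\m\Delta+O(\omega)$ and, entrywise,
\begin{equation}\label{Eq:Emp}
1/x+\m Sx=\tau+O(\omega),\qquad \m Ss=s/x^2+O(\omega),\qquad\av s=1+O(\omega).
\end{equation}
Finally, write
\[
\m W=n^{-1/2}\m A=\m H+\m U_\m P\m\Lambda\m U_\m P^\top,\qquad\m H=n^{-1/2}(\m A-\m P).
\]
The $d$ diagonal entries of $\m\Lambda$ have magnitude $\asymp n^{1/2}$, and $\m U_\m P$ has orthonormal columns and rows of norm $O(n^{-1/2})$.

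Extraneous eigenvalues can come from either end of the spectrum, so we consider $\sigma\m W$ for both signs $\sigma$. The diagonal of $\m H$ is deterministic, which Fact~\ref{F:LL} does not allow. We therefore introduce $\m H^\circ_\sigma=\sigma\m H+\m\Gamma$, where $\m\Gamma$ is diagonal with entries $\pm\m S_{ii}^{1/2}$ and independent uniform signs. Let $\tau_\sigma$ be the corresponding edge $\tau^\circ$.

\begin{prop}\label{P:Dyson}
The matrix $\m H^\circ_\sigma$ satisfies the hypotheses of Fact~\ref{F:LL}. Moreover, $\tau_\sigma=\tau+O(\omega)$, $y(\tau_\sigma)=x+O(\omega^{1/2})$, and $y(\zeta)=y(\tau_\sigma)+O(|\zeta-\tau_\sigma|^{1/2})$ entrywise near $\tau_\sigma$.
\end{prop}

\begin{proof}
Here $a=O(n^{-1/2})$. Taking $\m M=\diag(x)$ in Fact~\ref{F:Lehner} gives $\tau_\sigma\le\tau+O(\omega)$. For real $\zeta\in(\tau_\sigma,\tau+1]$ we have $y>0$, so \eqref{Eq:Dyson} gives $\av y\lesssim1$. By \eqref{Eq:Emp},
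\begin{equation}\label{Eq:Diff}
1/y-1/x+\m S(y-x)=\zeta-\tau+O(\omega).
\end{equation}
Pairing with $s$ gives
\[
\Big\langle\frac{s(y-x)^2}{x^2y}\Big\rangle=\zeta-\tau+O(\omega).
\]
Hence $\tau_\sigma\ge\tau-O(\omega)$ and, by Cauchy--Schwarz, $\av{|y-x|}\lesssim(\zeta-\tau_\sigma+\omega)^{1/2}$. Substituting this in \eqref{Eq:Diff} and letting $\zeta\downarrow\tau_\sigma$ shows that $y^*:=y(\tau_\sigma)=x+O(\omega^{1/2})$.

Let $\m F(\zeta)=\diag(y)\m S\diag(y)$. For $\zeta>\tau_\sigma$, differentiating \eqref{Eq:Dyson} shows that the positive vector $h=-y'/y$ satisfies $h=y+\m Fh$, so $\|\m F(\zeta)\|<1$. If $\m F^*=\m F(\tau_\sigma)$ also had norm below one, the implicit function theorem would continue $y$ as a real analytic function across $\tau_\sigma$. This is impossible at a point of the support. So $\|\m F^*\|=1$. Its Perron vector $f$, normalized by $\av{f^2}=1$, has entries $\asymp1$.

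For complex $\zeta=\tau_\sigma+\kappa$, write $y=y^*(1+u)$. Equation \eqref{Eq:Dyson} becomes
\[
(\m I-\m F^*)u=u^2/(1+u)-\kappa y^* .
\]
Suppose $\|u\|_\infty$ and $|\kappa|$ are below a small constant. By \eqref{Eq:PF} and $\m F^*_{ij}\lesssim1/n$, we have $u=tf+O(\|u\|_\infty^2+|\kappa|)$ entrywise, with $t=\av{fu}$. Pairing the equation with $f$ gives
\[
t^2\av{f^3}=\kappa\av{fy^*}+O(\|u\|_\infty^3+\|u\|_\infty|\kappa|+|\kappa|^2).
\]
Together these imply $\|u\|_\infty\lesssim|\kappa|^{1/2}$. By continuity from small positive $\kappa$, this bound holds throughout a half-disc of fixed radius. It follows that $\av y=\av{y^*}-\gamma\kappa^{1/2}+O(|\kappa|)$ with $\gamma\asymp1$, which gives the required behaviour of $\nu$.
\end{proof}

Set $\zeta_\sigma=\tau_\sigma+2\eta$ and $\m G_\sigma=(\zeta_\sigma-\sigma\m W)^{-1}$. We omit $\sigma$ when it is fixed. Let $\mathcal Q$ consist of the coordinate vectors $\m e_a$, the columns of $\m U_\m P$, and the vectors $\{n^{-1/2}v(Z_i,Z_j)\m X_{jk}\}_{j\le n}$ for $i\le n$ and $k\le d$. These are $O(n)$ deterministic vectors of bounded norm.

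\begin{prop}\label{P:G}
There is an event $\Omega$ of overwhelming probability on which $\|\m H\|\lesssim1$ and the following hold for both signs.
\begin{enumerate}
\item The matrix $\m W$ has $p$ positive and $q$ negative eigenvalues of magnitude $\asymp n^{1/2}$, called outliers. The other eigenvalues $\lambda^\sigma_1\ge\lambda_2^\sigma\ge\cdots$ of $\sigma\m W$ satisfy $\zeta_\sigma-3\eta\le\lambda^\sigma_{D+1}\le\lambda_1^\sigma\le\zeta_\sigma-\eta$.
\item $\m G_{ab}=x_a\mathbb I(a=b)+O(\theta)$. For $\m q\in\mathcal Q$, $\|\m G\m q\|\lesssim L$ and $\|\m G\m q\|_\infty\lesssim1$.
\item $\|\m G\m U_\m P\|\lesssim Ln^{-1/2}$ and $\|\m G\m U_\m P\|_{2\to\infty}\lesssim n^{-1/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\sigma=+$ and put $\m R^\circ=(\zeta-\m H^\circ)^{-1}$. By Fact~\ref{F:LL} and Proposition~\ref{P:Dyson}, the following event $\mathcal E$ has overwhelming probability: $\m H^\circ$ has no eigenvalue above $\tau_++\eta/2$, it has at least $cN$ above $\tau_+-\eta/2$, and
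\begin{equation}\label{Eq:R}
\m q^\top\m R^\circ\m q'=\m q^\top\diag(x)\m q'+O(\theta),\qquad\|\m R^\circ\m q\|\lesssim L\qquad(\m q,\m q'\in\mathcal Q).
\end{equation}
To obtain \eqref{Eq:R}, apply the local law at $\zeta+\mathrm i\eta$, where both its error and $\Im y$ are $O(\eta^{1/2})$. Then use $\|\m R^\circ\m q\|^2\lesssim\eta^{-1}|\Im\,\m q^\top(\zeta+\mathrm i\eta-\m H^\circ)^{-1}\m q|$. Moving from $\zeta+\mathrm i\eta$ to $\zeta$ changes the bilinear form by $O(\eta L^2)$.

We now remove $\m\Gamma$. With overwhelming probability, $\m H$ is such that $\Prob(\mathcal E^c\mid\m H)\le n^{-10}$. Fix such an $\m H$. Then $\E(\m H^\circ\mid\m H,\mathcal E)$ is within $O(n^{-10})$ of $\m H$ in norm. Convexity of $\lambda_{\max}$ gives $\lambda_{\max}(\m H)\le\zeta-\eta$. Operator convexity of the inverse gives $\m R_{aa}\lesssim1$, where $\m R=(\zeta-\m H)^{-1}\succ0$.

The matrix $\m R^{1/2}\m\Gamma\m R^{1/2}$ and the vector $\m R^{1/2}\m\Gamma\m R\m q$ are Rademacher series. Their variance parameters are $O(n^{-1}\|\m R\|\max_a\m R_{aa})$ and $O(n^{-1}\|\m R\m q\|^2\max_a\m R_{aa})$. By \citet[Theorem 4.1.1]{Tropp}, some realization of $\m\Gamma$ satisfies both $\mathcal E$ and
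\[
\|\m R^{1/2}\m\Gamma\m R^{1/2}\|\le(n\eta)^{-1/2}\log n\le\theta,\qquad\|\m R^{1/2}\m\Gamma\m R\m q\|\le\omega\|\m R\m q\|\quad(\m q\in\mathcal Q).
\]
Since $\m R^\circ=\m R^{1/2}(\m I-\m R^{1/2}\m\Gamma\m R^{1/2})^{-1}\m R^{1/2}$, we get $(1-2\theta)\m R\preceq\m R^\circ\preceq(1+2\theta)\m R$ and
\[
\|\m R^\circ\m q-\m R\m q\|=\|\m R^\circ\m\Gamma\m R\m q\|\le2\eta^{-1/2}\omega\|\m R\m q\|=o(\|\m R\m q\|).
\]
Thus \eqref{Eq:R} holds for $\m R$, and $\m H$ has at least $cN$ eigenvalues above $\zeta-3\eta$. The same argument applies to $-\m H$. Part i follows from Weyl's inequalities.

Let $\m\Psi=\m U_\m P^\top\m R\m U_\m P$, whose eigenvalues are $\asymp1$ by \eqref{Eq:R}. The Woodbury formula gives
\[
\m G=\m R+\m R\m U_\m P(\m\Lambda^{-1}-\m\Psi)^{-1}\m U_\m P^\top\m R,\qquad\m G\m U_\m P=\m R\m U_\m P(\m\Lambda^{-1}-\m\Psi)^{-1}\m\Lambda^{-1}.
\]
Parts ii and iii follow, because $\|\m R\m U_\m P\|_{2\to\infty}\lesssim\theta$ and $\|\m\Lambda^{-1}\|\lesssim n^{-1/2}$.
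\end{proof}

Let $I$ be a set of $r\le N^{28}$ nodes, and let $\m W'$ be the minor of $\m W$ obtained by deleting them. Vectors and matrices indexed by $I^c$ are padded with zeros when necessary. On $\Omega$ the minor also has $p$ positive and $q$ negative outliers. Let $\mu^\sigma_1\ge\mu^\sigma_2\ge\cdots$ be the other eigenvalues of $\sigma\m W'$. Interlacing gives $\mu^\sigma_\alpha\le\lambda^\sigma_\alpha$, so $\m G'_\sigma=(\zeta_\sigma-\sigma\m W')^{-1}$ exists. Let $\m V_\sigma$ collect the unit eigenvectors with $\mu^\sigma_\alpha\ge\zeta_\sigma-4\eta$, and let $\diag(\mu^\sigma)$ contain their eigenvalues. For $i\in I$, let $\m h_i$ and $\m p_i$ be column $i$ of $\m H$ and of $n^{-1/2}\m P$, restricted to $I^c$. The $\m h_i$ are centred, and independent of each other and of $\m W'$. Define
\begin{equation}\label{Eq:Eff}
\m L_\sigma=\diag(\mu^\sigma)+\sum_{i\in I}x_i\m V_\sigma^\top\m h_i\m h_i^\top\m V_\sigma .
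\end{equation}
The next result says that this small matrix describes the edge of $\m W$.

\begin{prop}\label{P:Minor}
On $\Omega$, the following hold for both signs.
\begin{enumerate}
\item For $a\notin I$, $\m q\in\mathcal Q$ and $i\in I$,
\[
\|\m G'\m e_a-\m G\m e_a\|\lesssim r\theta L,\qquad\|\m G'\m q\|\lesssim rL,\qquad\|\m G'\m p_i\|\lesssim rLn^{-1/2}.
\]
Also $\|\m V\|_{2\to\infty}^2\lesssim N/n$, so $\m V$ has $O(N)$ columns, and $\|\m V^\top\m H_{I^cI}\|^2\lesssim rN/n$.
\item Let $\m u_\alpha$, $\alpha\le D+1$, be orthonormal eigenvectors for $\lambda_\alpha$, and let $\m w_\alpha=\m V^\top\m u_\alpha$. Then
\begin{gather*}
\|\m u_\alpha-\m V\m w_\alpha\|\lesssim r\theta,\qquad\|(\m L-\lambda_\alpha)\m w_\alpha\|\lesssim r^2\theta N/n,\\
\m u_\alpha(i)=\sigma x_i\m h_i^\top\m V\m w_\alpha+O\{r\theta(rN/n)^{1/2}\}\qquad(i\in I).
\end{gather*}
\item For $\alpha\le D+1$, $0\le\lambda_\alpha-\mu_\alpha\lesssim D^{1/2}rN/n$.
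\end{enumerate}
\end{prop}

\begin{proof}
Take $\sigma=+$ and let $\m E=\m W_{I^cI}$, whose columns are $\m h_i+\m p_i$. The Schur complement identities are
\begin{equation}\label{Eq:Schur}
\m G_{II}^{-1}=\zeta-\m W_{II}-\m E^\top\m G'\m E,\qquad\m G_{I^cI}=\m G'\m E\m G_{II},\qquad\m G'=\m G-\m G_{\cdot I}\m G_{II}^{-1}\m G_{I\cdot}.
\end{equation}

\textbf{i.} Proposition~\ref{P:G} gives $\|\m G_{II}-\diag(x_I)\|\lesssim r\theta$ and $\|\m G_{\cdot I}\|\lesssim r^{1/2}L$. The three displayed bounds then follow from the last identity in \eqref{Eq:Schur} and Proposition~\ref{P:G}. The middle identity gives $\|\m G'\m E\|\lesssim r^{1/2}L$. The other claims follow because $\|\m V^\top\m b\|\le4\eta\|\m G'\m b\|$ for every vector $\m b$.

\textbf{ii.} Drop the index $\alpha$. Let $\m R_\lambda$ equal $(\lambda-\m W')^{-1}$ on the orthogonal complement of $\m V$, and zero on the span of $\m V$. Eigenvalues $\mu$ on the complement satisfy $|\lambda-\mu|\asymp|\zeta-\mu|$, and those on the span satisfy $|\zeta-\mu|\le4\eta$. Comparing eigenvalues gives
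\[
\|\m R_\lambda\m E\|\lesssim r^{1/2}L,\qquad\|\m E^\top(\m R_\lambda-\m G')\m E\|\lesssim\eta\|\m G'\m E\|^2\lesssim r\theta .
\]
The eigenvector equation reads
\begin{gather*}
\m u_{I^c}=\m V\m w+\m R_\lambda\m E\m u_I,\qquad\{\lambda-\diag(\mu)\}\m w=\m V^\top\m E\m u_I,\\
(\lambda-\m W_{II}-\m E^\top\m R_\lambda\m E)\m u_I=\m E^\top\m V\m w .
\end{gather*}
The matrix on the left of the last equation is $\m G_{II}^{-1}+O(r\theta)$ in norm. Hence $\m u_I=\{\diag(x_I)+O(r\theta)\}\m E^\top\m V\m w$. By part i, $\m V^\top\m E$ has norm $O\{(rN/n)^{1/2}\}$ and differs from $\m V^\top\m H_{I^cI}$ by $O\{\theta(rN/n)^{1/2}\}$. Substitution gives all three claims.

\textbf{iii.} By parts i and ii, $\|\{\diag(\mu)-\lambda_a\}\m w_a\|\lesssim rN/n$. Let $t=CD^{1/2}rN/n$. For $a\le\alpha$, the coordinates $\beta$ of $\m w_a$ with $\mu_\beta<\lambda_\alpha-t$ have total norm $O(C^{-1}D^{-1/2})$. The Gram matrix of $\m w_1,\dots,\m w_\alpha$ is within $O(Dr\theta)=o(1)$ of the identity. For large $C$, these vectors therefore remain linearly independent when those coordinates are removed. So at least $\alpha$ of the $\mu_\beta$ are at least $\lambda_\alpha-t$.
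\end{proof}

Let $\gap(\m W)$ be the smallest distance between two of the $2(D+1)$ numbers $\lambda^\sigma_\alpha$, where $\alpha\le D+1$ and $\sigma=\pm$. Define $\gap(\m W')$ in the same way.

\begin{prop}\label{P:Gap}
$\Prob\{\gap(\m W)<4g\}\to0$.
\end{prop}

\begin{proof}
Delete $r=\lfloor N^{28}\rfloor$ nodes and put $\m L=\m L_+\oplus\m L_-$. If $\Omega$ holds and $\gap(\m W)<4g$, Proposition~\ref{P:Minor}.ii gives a number $\lambda$ and two nearly orthonormal vectors $\m w$ with $\|(\m L-\lambda)\m w\|\le5g$. Then $\m L$ has two eigenvalues within $O(g)$ of each other. We bound the probability of this event conditionally on any $\m W'$ for which $\m V=[\m V_+,\m V_-]$ satisfies $\|\m V\|_{2\to\infty}^2\lesssim N/n$.

By \eqref{Eq:Eff}, $\m L-\E\m L$ is a sum of $r$ independent elements of the space of symmetric block-diagonal matrices, which has dimension $O(N^2)$. Let $\m\Theta$ in this space have Frobenius norm one, and put $\m M=\m V\m\Theta\m V^\top$. Then $\|\m M\|_F=1$ and $\sum_a\m M_{aa}^2\lesssim N^2/n$. Consequently
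\[
\var(\m h_i^\top\m M\m h_i)=2\sum_{a\ne b}\m S_{ia}\m S_{ib}\m M_{ab}^2+\sum_a\m M_{aa}^2\var(\m H_{ia}^2)\asymp n^{-2}.
\]
So all eigenvalues of the covariance operator of $\m L$ are $\asymp r/n^2$. By Rosenthal's inequality, each summand has norm $O(N/n)$ in every moment. Fact~\ref{F:Z} couples $\m L$ to a Gaussian matrix $\widetilde{\m L}$ with the same mean and covariance, with $\|\m L-\widetilde{\m L}\|\le N^7/n\le g$ with overwhelming probability.

The upper bound on the covariance gives $\|\widetilde{\m L}-\E\m L\|\le N^2r^{1/2}/n$ with overwhelming probability. Two eigenvalues of $\widetilde{\m L}$ at distance $O(g)$ must then lie in one of $O\{N^3r^{1/2}/(ng)\}$ fixed intervals of length $O(g)$. The lower bound on the covariance lets us write $\widetilde{\m L}$ as a diagonal matrix of independent $\mathcal N(0,cr/n^2)$ variables plus an independent matrix. By Fact~\ref{F:M}, the probability is at most a constant times
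\[
\frac{N^3r^{1/2}}{ng}\Big(\frac{Nng}{r^{1/2}}\Big)^2=\frac{N^{13}}{r^{1/2}}\to0 .\qedhere
\]
\end{proof}

Let $\m U\in\R^{n\times D}$ contain the extraneous unit eigenvectors, and let $\m O_k=\diag\{v(Z_k,Z_j)\}_{j\le n}$.

\begin{prop}\label{P:Mass}
For each node $k$, $\Prob\{\|\m U^\top\m O_k\m U-(\V s)(Z_k)\m I_D\|_F>N^{-6}/4\}\lesssim\theta N^{14}$.
\end{prop}

\begin{proof}
Let $\m K=\m G_+^2+\m G_-^2$, whose entries are $O(L^2)$ on $\Omega$, and define $\m M_{ij}=\E(\m K_{ij}^2\mathbb I_\Omega)$. We derive a linear equation for $\m M$.

Delete $I=\{i,j\}$ with $i\ne j$, and let $\m K'=(\m G'_+)^2+(\m G'_-)^2$. By \eqref{Eq:Schur},
\[
(\m G^2)_{II}=\m G_{II}\{\m I+\m E^\top(\m G')^2\m E\}\m G_{II}.
\]
Using $\|\m G'\m E\|\lesssim L$ and Propositions~\ref{P:G}.ii and \ref{P:Minor}.i, we find that on $\Omega$
\[
\m K_{ij}=x_ix_j\m h_i^\top\m K'\m h_j+O(\theta L^2),\qquad\m K'_{ab}=\m K_{ab}+O(\theta L^2)\quad(a,b\notin I).
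\]
By independence,
\[
\E\{(\m h_i^\top\m K'\m h_j)^2\mid\m W'\}=\sum_{a,b\notin I}\m S_{ia}\m S_{jb}(\m K'_{ab})^2 .
\]
Integrate this over the $\m W'$-measurable event $\{\max_{a,b}|\m K'_{ab}|\le CL^2\}$, which contains $\Omega$. By Cauchy--Schwarz, replacing that event by $\Omega$ changes each side by $O(n^{-10})$. Terms with $a$ or $b$ in $I$ would contribute $O(L^4/n)$. Therefore
\[
\m M_{ij}=x_i^2x_j^2(\m S\m M\m S)_{ij}+O(\theta L^4)\qquad(i\ne j).
\]
On the diagonal, both sides are $O(L^4)$.

Put $\widetilde{\m M}_{ij}=\m M_{ij}/(x_ix_j)$, $\m F=\diag(x)\m S\diag(x)$ and $f=s/x$. We have shown that $\|\widetilde{\m M}-\m F\widetilde{\m M}\m F\|\lesssim n\theta L^4$, while $\|\widetilde{\m M}\|\lesssim nL^4$. By \eqref{Eq:Emp}, $\m Ff=f+O(\omega)$, so the projection $\m\Pi$ onto $f^\perp$ satisfies $\|\m\Pi\m F-\m\Pi\m F\m\Pi\|\lesssim\omega$. Now \eqref{Eq:PF} gives
\[
\|\m\Pi\widetilde{\m M}\m\Pi\|\le(1-c)^2\|\m\Pi\widetilde{\m M}\m\Pi\|+O(n\theta L^4),\qquad\text{so}\qquad\|\m\Pi\widetilde{\m M}\m\Pi\|\lesssim n\theta L^4 .
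\]

Let $\bar v=(\m Ss)_k/\av s=(\V s)(Z_k)+O(\omega)$ and $b_j=v(Z_k,Z_j)-\bar v$. The vector $xb$ is orthogonal to $f$, so $b^\top\m Mb\lesssim n^2\theta L^4$. On $\Omega$ we have $\m K\succeq(3\eta)^{-2}\m U\m U^\top$, and hence
\[
\sum_{i,j}b_ib_j\m K_{ij}^2=\tr\{\m K\diag(b)\m K\diag(b)\}\ge(3\eta)^{-4}\|\m U^\top\diag(b)\m U\|_F^2 .
\]
Thus $\E(\|\m U^\top\m O_k\m U-\bar v\m I\|_F^2\mathbb I_\Omega)\lesssim\theta n^2\eta^4L^4=\theta N^2$. Markov's inequality completes the proof.
\end{proof}

The exceptional events in the last two propositions are not rare enough for a union bound over nodes. We therefore impose the two conclusions once, for the whole graph. Let $\mathcal S$ be a set of nodes of bounded size. Define $\G_t(\m W)$ to be the event that
\[
\gap(\m W)\ge g/t\qquad\text{and}\qquad\|\m U^\top\m O_k\m U-(\V s)(Z_k)\m I_D\|_F\le tN^{-6}\quad\text{for all }k\in\mathcal S .
\]
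Then $\Prob\{\G_{1/4}(\m W)\}\to1$. Write $\G=\G_1(\m W)$. For a measurable $\varphi:\R^D\to[0,1]$, let $\varphi^+(\m y)$ and $\varphi^-(\m y)$ be its supremum and infimum over the open ball of radius $N^{-4}$ about $\m y$.

\begin{prop}[Gaussian approximation]\label{P:Gauss}
Fix $r$ and $C$. Let $I$ be a set of $r$ nodes, each having the same latent value as some node of $\mathcal S$, and let $\boldsymbol\gamma_i\sim\mathcal N(\m0,s(Z_i)\m I_D)$. Uniformly in $I$ and in the functions $\varphi_i$,
\[
\{1-o(1)\}\prod_{i\in I}\E\varphi_i^-(\boldsymbol\gamma_i)-O(n^{-C})\le\E\Big\{\mathbb I_\G\prod_{i\in I}\varphi_i(\m Y_i)\Big\}\le\prod_{i\in I}\E\varphi_i^+(\boldsymbol\gamma_i)+O(n^{-C}).
\]
\end{prop}

\begin{proof}
Delete $I$. Define $\m U'$ and $\G_t(\m W')$ from the minor as $\m U$ and $\G_t(\m W)$ were defined from $\m W$. Work on $\Omega$. By Proposition~\ref{P:Minor}.iii, $\lambda_\alpha^\sigma-\mu^\sigma_\alpha=o(g)$ for $\alpha\le D+1$, so the two gaps differ by $o(g)$.

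Suppose either gap is at least $g/2$. Then the $\lambda_\alpha^\sigma$ and the $\mu_\alpha^\sigma$ are in the same order, and $|\lambda^\sigma_\alpha-\mu^\sigma_\beta|\gtrsim g$ for $\alpha\le D$ and $\beta\ne\alpha$. Since $\|\{\diag(\mu)-\lambda_\alpha\}\m w_\alpha\|\lesssim N/n$, we get $\m w_\alpha=\pm\m e_\alpha+O(N^{-7})$. After matching signs, Proposition~\ref{P:Minor}.ii gives $\|\m U-\m U'\|_F\lesssim D^{1/2}N^{-7}=o(N^{-6})$. Consequently, on $\Omega$,
\begin{equation}\label{Eq:Nest}
\G_{1/4}(\m W)\subset\G_{1/2}(\m W')\subset\G\subset\G_2(\m W').
\end{equation}
Also, the entries of $\m Y_i$ are $\{1+O(\omega)\}n^{1/2}\m U_{i\alpha}$. So on $\Omega\cap\G$, Proposition~\ref{P:Minor}.ii gives
\begin{equation}\label{Eq:Row}
\|\m Y_i-x_in^{1/2}\m U'^\top\m h_i\|\lesssim(DN)^{1/2}N^{-7}\le N^{-6}\qquad(i\in I),
\end{equation}
with the factors $\sigma$ absorbed in the signs of the columns of $\m U'$. The signs in $\m U$ are uniform given $\m W$. Hence so are those in $\m U'$, relative to any $\m W'$-measurable choice, and they are independent of the $\m h_i$.

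Condition on these signs and on any $\m W'$ satisfying $\G_2(\m W')$ and $\|\m U'\|_{2\to\infty}^2\lesssim N/n$. The latter bound holds on $\Omega$. The vectors $x_in^{1/2}\m U'^\top\m h_i$ are independent. Each is a sum of independent centred terms of size $O\{(N/n)^{1/2}\}$ in every moment. By \eqref{Eq:Var}, its covariance is
\[
x_i^2\m U'^\top\m O_i\m U'=x_i^2(\V s)(Z_i)\m I_D+O(N^{-6})=s(Z_i)\m I_D+O(N^{-6}).
\]
Apply Fact~\ref{F:Z} and then correct the covariance by a linear map. With overwhelming probability, this places the vectors within $N^{-5}$ of independent $\boldsymbol\gamma_i$ whose law does not depend on $\m W'$. By \eqref{Eq:Row}, $\|\m Y_i-\boldsymbol\gamma_i\|<N^{-4}$ on $\G$, outside an event of probability $O(n^{-C})$. The upper bound follows from the last inclusion in \eqref{Eq:Nest}. The lower bound follows from the middle inclusion, since the first shows that $\Prob\{\G_{1/2}(\m W')\}\to1$ uniformly in $I$.
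\end{proof}

\subsection{Proof of Theorem~\ref{Thm:CLT} and Corollary~\ref{Cor}}

\begin{proof}
Take $I=\mathcal S=\{1,\dots,r\}$. By \eqref{Eq:Lin} and \eqref{Eq:Row},
\[
(\m T_i,\m Y_i)=\sum_{j\notin I}\m H_{ij}\big(\Ipq\m\Delta^{-1}\m X_j,\ x_in^{1/2}\m U'_j\big)+o_\Prob(1).
\]
Condition on $\m W'$ and the signs, as in the last proof. The sums are independent over $i$ and satisfy Lyapunov's condition. The diagonal blocks of their covariances tend to $\m\Sigma(Z_i)$ and $s(Z_i)\m I_D$. The off-diagonal block consists of bounded linear combinations of vectors $\m U'^\top\m q$ with $\m q\in\mathcal Q$. With overwhelming probability these are $O(\eta L)=o(1)$, by Proposition~\ref{P:Minor}.i. This proves the theorem.

For the corollary, let $h$ be bounded and continuous. Averaging over the latent variables, exchangeability and the cases $r=1,2$ show that $n^{-1}\sum_i\mathbb I(Z_i=k)h(\m T_i,\m Y_i)$ has the required limiting mean and vanishing variance. Each of the $2^D$ choices of extraneous signs has conditional probability $2^{-D}$, so the convergence holds for all of them simultaneously. The other signs are absorbed in $\m Q_n$.
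\end{proof}

\section{Proofs for community recovery and the two-to-infinity norm}

In a block model, let $\mathcal S$ contain one node of each community. A single event $\G$ then serves for every $I$ in Proposition~\ref{P:Gauss}. In this appendix $\boldsymbol\gamma_k\sim\mathcal N(\m0,s_k\m I_D)$ is indexed by community.

\begin{prop}\label{P:Count}
Let $\varphi_1,\dots,\varphi_K:\R^D\to[0,1]$, which may depend on $n$, and put $e=\sum_k\pi_k\E\varphi_k(\boldsymbol\gamma_k)$. Suppose that
\begin{equation}\label{Eq:Stable}
\sum_k\pi_k\E\varphi_k^\pm(\boldsymbol\gamma_k)=\{1+o(1)\}e+O(n^{-10}).
\end{equation}
Given the embedding, mark each node $i$ independently with probability $\varphi_{Z_i}(\m Y_i)$, and let $M$ count the marks. If $ne\to\infty$, then $M/(ne)\to1$ in probability. If $ne\to\lambda<\infty$, then $M$ converges in distribution to $\mathrm{Poisson}(\lambda)$.
\end{prop}

\begin{proof}
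Sum Proposition~\ref{P:Gauss} over ordered $r$-tuples of distinct nodes. The community sizes are $\{1+o(1)\}n\pi_k$, so the $r$th factorial moment of $M\mathbb I_\G$ is $\{1+o(1)\}(ne)^r+o(1)$. Apply Chebyshev's inequality or the method of moments, and use $\Prob(\G)\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Rec}}

\begin{proof}
Take $\delta=2c_0$. Since $\|\m X_\m A\m Q_n-\m X\|_{2\to\infty}\to0$, all mean classes are assigned correctly with probability tending to one. Let $\varphi_k$ be the indicator that the Gaussian rule, given the mean class of $k$, does not choose $k$. Then $e=e_D$.

To check \eqref{Eq:Stable}, pass to a subsequence along which $D$ is constant or tends to infinity. The decision boundaries are finitely many spheres, which settles the first case. In the second case their radii are $\asymp D^{1/2}$, because the $s_k$ in a mean class are distinct. Near such a radius, the density of $\|\boldsymbol\gamma_k\|$ has logarithmic derivative $O(D^{1/2})$. A shell of width $2N^{-4}$ about the boundary therefore has at most $O(D^{1/2}N^{-4})$ times the probability of the adjacent shell of width $D^{-1/2}$ inside the error set. This proves \eqref{Eq:Stable}, and part i follows from Proposition~\ref{P:Count}. Part ii follows from part i, since $e_D=\exp\{-DJ+o(D)\}$ is nonincreasing in $D$.

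In part iii the noise has standard deviation $N^{-2}$. Let $\varphi_k(\m y)$ be the probability, over the noise, that the given rule mislabels a node of community $k$ located at $\m y$. Two noise distributions with centres at distance at most $N^{-4}$ have likelihood ratio $1+O(N^{-1})$, outside a set of probability $O(e^{-cN^2})$ under either. Hence $\varphi_k^\pm=\{1+O(N^{-1})\}\varphi_k+O(n^{-10})$ pointwise, and \eqref{Eq:Stable} holds. Finally $e\ge e_D$, because the Bayes error is minimal among randomized rules. Apply Proposition~\ref{P:Count}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:2Inf}}

\begin{proof}
In any regular model, Proposition~\ref{P:G} gives $\|\m U_a\|^2\le9\eta^2(\|\m G_+\m e_a\|^2+\|\m G_-\m e_a\|^2)\lesssim N/n$ for every row $a$. The first claim follows because $\delta$ can be arbitrarily small.

In a block model, fix $b>0$ and take $\varphi_k(\m y)=\mathbb I(\|\m y\|^2>2b\log n)$. Then $e=n^{-b/\max_ks_k+o(1)}$, and \eqref{Eq:Stable} holds by the same comparison of shells. By Proposition~\ref{P:Count}, with probability tending to one no node is marked if $b>\max_ks_k$, and some node is marked if $b<\max_ks_k$.
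\end{proof}

\section{Proofs for the variance equation and condensation}

\subsection{Proof of Lemma~\ref{Lem:Reg}}

\begin{proof}
\textbf{i.} For a density $f$, the symmetry of $\V$ gives
\[
2\int(f\,\V f)^{1/2}\ud F\le\int(f/x+x\V f)\ud F=\int f\,(1/x+\V x)\ud F=\tau .
\]
Equality holds exactly when $f=x^2\V f$. The kernel is bounded above and below, so the Perron--Frobenius theorem forces $f=s$. If $\V1$ is constant, then constant functions solve \eqref{Eq:Var}. Conversely, if $s=1$ then $\V1=x^{-2}$, so $1/x+x^{-2}\inf x\le\tau\le1/x+x^{-2}\sup x$. This implies $2/\inf x\le\tau\le2/\sup x$, and so $x$ and $\V1$ are constant.

\textbf{ii.} For finite $\Z$, let $s$ attain the maximum in \eqref{Eq:SBMvar}. Each $s_k$ is positive, because the square root has infinite slope at zero. With $x=(s/\V s)^{1/2}$, the Lagrange conditions say that $1/x+\V x$ is constant, which gives \eqref{Eq:Var}.

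In the compact case, the integral condition implies that $F$ has full support. Take finitely supported $F_m\to F$, with operators $\V_m$ and solutions $(\tau_m,x_m,s_m)$. The $\tau_m$ are bounded by part i, and $1=\int x_m^2\V_ms_m\ud F_m\ge v_{\min}\int x_m^2\ud F_m$. The functions $\tau_m-\V_mx_m$ and $\V_ms_m$ are therefore uniformly bounded and uniformly Lipschitz on $\Z$. Along a subsequence they converge uniformly to functions $\kappa\ge0$ and $h\ge v_{\min}$, and $\int\kappa^{-2}\ud F\le1/v_{\min}$ by Fatou's lemma. If $\kappa(z)=0$, then $\kappa\lesssim\mathrm{dist}(z,\cdot)$, contradicting the integral condition. So $\kappa>0$, and $x=1/\kappa$ and $s=x^2h$ solve \eqref{Eq:Var}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Cond}}

We lower the diagonal of the noise matrix at a bounded number of nodes, and show that its spectral edge falls by a comparable amount. Deducing eigenvector mass from such a perturbation is a standard device; see, for example, \citet[Theorem 2.9]{BCSvH}.

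\begin{proof}
Write $w_i=Z_i$, $f_i=f(w_i)$ for a function $f$, and $t_n=n^{-1/\beta}$. Fact~\ref{F:Lehner} is applied conditionally on the $w_i$, and its error is $o(t_n)$ because $\beta>6$. Here $\m S$ is the variance matrix of $\m W=n^{-1/2}\m A$, with zero diagonal. For fixed $f\in L^2(F)$,
\begin{equation}\label{Eq:ULLN}
\sup_w\Big|n^{-1}\sum_jv(w,w_j)f_j-(\V f)(w)\Big|=O_\Prob(n^{-1/5})=o_\Prob(t_n),
\end{equation}
by Chebyshev's inequality on a grid of mesh $n^{-1/5}$ and the Lipschitz property of $v$. Note that $x\in L^6(F)$, and that $(\V x)(1)=\tau$ by continuity.

The norm condition and $x\in L^2(F)$ imply that the powers of $f\mapsto\V(x^2f)$ decay geometrically in the supremum norm. Summing them gives functions $\psi$ and $\chi$, bounded above and below by positive constants, such that
\[
\psi=1+\V(x^2\psi),\qquad\chi=v(\cdot,1)+\V(x^2\chi).
\]

\emph{A lower bound on the eigenvalue.} The matrix $\E\m W$ has zero diagonal, and $(\m M^{-1})_{ii}\ge1/\m M_{ii}$ for $\m M\succ0$. Averaging the diagonal entries in the definition of $\ell$ with positive weights $b_i$ gives
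\[
\ell(-\m W)\sum_ib_i\ge\inf_{\m M\succ0}\sum_i\Big\{\frac{b_i}{\m M_{ii}}+(\m Sb)_i\m M_{ii}\Big\}\ge2\sum_i\{b_i(\m Sb)_i\}^{1/2}.
\]
Let $i_*$ maximize $w_i$. Then $1-w_{i_*}=O_\Prob(t_n)$ and $\max_ix_i=O_\Prob(1/t_n)$. Take $b_i=x_i^2\chi_i/n+\mathbb I(i=i_*)$. By \eqref{Eq:ULLN}, $n(\m Sb)_i=\chi_i+O_\Prob(t_n)$ uniformly in $i\ne i_*$. Hence
\[
\ell(-\m W)\ge\frac{2\int x\chi\ud F}{1+\int x^2\chi\ud F}-O_\Prob(t_n).
\]
The ratio equals $\tau$, because
\[
\tau\Big(1+\int x^2\chi\ud F\Big)=(\V x)(1)+\int x^2\chi\,(1/x+\V x)\ud F=2\int x\chi\ud F .
\]
Since $q=0$ and $\|\m H\|=O_\Prob(1)$, the $d$ leading eigenvalues of $\m W$ are positive and all others are $O_\Prob(1)$. The eigenvalue $\lambda$ of $\m u$ therefore satisfies $|\lambda|\ge\lambda_{\max}(-\m W)\ge\tau-O_\Prob(t_n)$. Moreover $\|\m\Lambda\m U_\m P^\top\m u\|=\|\lambda\m u-\m H\m u\|=O_\Prob(1)$, so $n^{-1/2}\m u^\top\m P\m u=O_\Prob(n^{-1/2})$. With $\m H_0=\m W-\E\m W$, we obtain
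\begin{equation}\label{Eq:Ray}
|\m u^\top\m H_0\m u|\ge\tau-O_\Prob(t_n).
\end{equation}

\emph{An upper bound after perturbation.} Let $t=Rt_n$ for a large constant $R$, let $h=2t\|\psi\|_\infty$, and let $T=\{i:1/x_i<h\}$. Then $\E|T|=O(R^\beta)$. Define $\tilde x_i>0$ by
\[
1/\tilde x_i=1/x_i-t\psi_i+h\,\mathbb I(i\in T).
\]
On $T$ we have $\tilde x_i\le x_i$, and off $T$ we have $t\psi_ix_i\le1/2$. In both cases, $\tilde x_i\le x_i+t\psi_ix_i^2+2t^2\psi_i^2x_i^3$. By \eqref{Eq:ULLN}, uniformly in $i$,
\[
-h\,\mathbb I(i\in T)+1/\tilde x_i+(\m S\tilde x)_i\le\tau-t\{\psi-\V(x^2\psi)\}_i+o_\Prob(t_n)=\tau-t+o_\Prob(t_n).
\]
Let $\m I_T$ be the coordinate projection onto $T$. Fact~\ref{F:Lehner} with $\m M=\diag(\tilde x)$ gives, for both signs,
\[
\lambda_{\max}(\pm\m H_0-h\m I_T)\le\tau-t+o_\Prob(t_n).
\]
Combining this with \eqref{Eq:Ray} yields $h\|\m u_T\|^2\ge t-O_\Prob(t_n)-o_\Prob(t_n)$, where the $O_\Prob$ term does not depend on $R$. For $R$ large enough, $\|\m u_T\|^2\ge1/(4\|\psi\|_\infty)$ with probability at least $1-\epsilon/2$ for all large $n$. Since $|T|=O_\Prob(1)$, this proves the bound on $\|\m u\|_\infty$. The first column of $\Xex$ is $\pm n^{1/4}|\lambda|^{1/2}\m u$, which proves the second bound.
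\end{proof}

\subsection{Verification of the examples}\label{App:Ex}

For the Poisson model, $v(w,w')=ww'$. Suppose $\E(\varrho^2-\varrho)>0$. The function $t\mapsto\E\{w^2/(t-w)^2-w/(t-w)\}$ is then positive for $t>1$ close to $1$, by Fatou's lemma, and it is nonpositive at $t=2$. Let $t>1$ be a zero, and put $\gamma^2=\E\{w/(t-w)\}$. Direct substitution shows that
\[
x(w)=\frac1{\gamma(t-w)},\qquad\tau=\gamma t,\qquad s(w)\propto\frac w{(t-w)^2}
\]
solve \eqref{Eq:Var}, so the model is regular.

Suppose instead that $\E(\varrho^2-\varrho)<0$ and the tail condition holds. Then $\tau^2=\E\varrho$ and $x(w)=1/\{\tau(1-w)\}$ solve $1/x+\V x=\tau$. The operator $f\mapsto x\V(xf)$ has rank one and norm $\E\{w^2x(w)^2\}=\E\varrho^2/\E\varrho<1$, so the model is condensed.

For the Bernoulli model with the same $F$, note that being condensed is unaffected by multiplying $v$ by a constant. We may therefore take $v(w,w')=ww'-\rho w^2w'^2$. The function
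\[
x(w)=\frac{1}{(1-w)\{c_1-\rho c_2(1+w)\}}
\]
solves $1/x+\V x=c_1-\rho c_2$, provided that $c_j=\E\{w^jx(w)\}$ for $j=1,2$. At $\rho=0$ the Poisson solution satisfies these two equations, and their Jacobian in $(c_1,c_2)$ is triangular with diagonal $(2,1)$. The implicit function theorem gives a solution for small $\rho>0$, and the operator norm remains below one by continuity. This model is therefore condensed as well.

\end{document}
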